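# The Computational Power of Random Bags in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR) with random bags, a learner sees $q$ independent feature-vectors and the label of one of them, chosen uniformly and kept secret. Gupta and Saket [2025] learn Gaussian linear regressors efficiently from such bags. For general classes they reduce the task to a loss minimization which may be intractable. We ask which classes can be learned efficiently.

When every label value has at least inverse-polynomial probability, we show that a class is efficiently learnable from bags of all sizes, in time polynomial in $q$, if and only if it is efficiently learnable under random label noise. For labels uniform on $K$ values and bags polynomially larger than $K$, examples which keep their label with probability $\rho$ can replace bags whenever $\rho^2q/K\to\infty$.

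Our negative results assume subexponentially secure indistinguishability obfuscation and one-way permutations. We prove that the above threshold is sharp. For two equally likely labels, at constant or polynomial bag size, we show that one extra instance per bag can make an efficiently learnable class of neural networks unpredictable. Finally, for a fixed rational label distribution, we give a linear program which decides, for any two fixed finite rules for aggregating labels, whether everything efficiently learnable from one is efficiently learnable from the other.

## 1 INTRODUCTION

A learner in the PAC model [Valiant, 1984] receives independent examples $(\mathbf x,f(\mathbf x))$ and must efficiently find a hypothesis close to $f$. Privacy rules or coarse measurements often leave it with less: a *bag* of feature-vectors, and one *bag-label* computed from their labels. The bag-label is the OR of the labels in multiple instance learning (MIL) [Dietterich et al., 1997], and their average in learning from label proportions (LLP). In *multiple instance regression* (MIR) [Ray and Page, 2001] it is the label of one undisclosed instance.

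Chauhan et al. [2024] showed that fitting a linear regressor to arbitrary MIR bags is NP-hard. Gupta and Saket [2025] studied random bags, which consist of $q$ independent instances and the label of a uniformly chosen one. They obtained an efficient algorithm for linear regressors over Gaussians. It starts from the Instance-MIR method (see Wang et al. [2008]), which attaches the bag-label to every instance and then forgets the bags. Each resulting example keeps its own label with probability $1/q$, and otherwise carries an unrelated one. For general classes, such as neural networks, they showed that minimizing a squared loss on these examples determines the target. The cost of this minimization was left open.

Three questions remain. Which classes are efficiently learnable from random bags? Is any computational power lost by forgetting the bags? Does the bag size affect only the polynomial in the running time, or can it affect whether there is an efficient learner at all?

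**Our Contributions.** We first prove a converse to the Instance-MIR reduction: bags can be manufactured from independent noisy examples, provided no label value is too rare. For such targets, efficient MIR and efficient noise-tolerant learning are the same problem (Theorem 1.1). This holds for all concept classes and feature distributions, with no complexity assumption.

The two reductions are not inverse to each other. For two equally likely labels, a bag yields examples of signal $1/q$, while producing a bag needs signal about $1/\sqrt q$. For polynomially large bags we show, under an obfuscation assumption, that both levels are optimal (Theorem 1.2). In particular, some classes are efficiently learnable from bags but not from the independent noisy examples which these bags provide. The bag sizes also form a strict hierarchy.

These separations come from one general theorem. For bags of constant size and a fixed label distribution, it gives a complete comparison of all finite aggregation rules under the same assumption (Theorem 1.3). MIR, MIL, LLP and label noise are special cases.

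**Previous Related Work.** Random classification noise was introduced by Angluin and Laird [1988], and is tolerated by all statistical query algorithms [Kearns, 1998]. Blum and Kalai [1998] reduced MIL with independent instances to learning with noise. Like the reduction of Gupta and Saket [2025], theirs turns bags into noisy examples. Fish and Reyzin [2017] compared a single-bag model of LLP with PAC learning. Applebaum et al. [2026] gave statistical guarantees for a related model with overlapping bags.

For parities, dependent noise can be easier than independent noise [Arora and Ge, 2011], while weakly dependent noise remains hard [Golowich et al., 2024]. Our Algorithm 1 inverts the noise as in Natarajan et al. [2013], and uses the resulting signed kernel as an approximate sampler. Signed kernels are used in this way by Lou et al. [2024].

The separation closest to ours is that of Blanc et al. [2025]. They separate malicious from nasty noise under the uniform distribution, using pseudorandom functions and list-decodable codes. Their adversary can persistently corrupt an encoded key. In our setting all corruption is random and averages out under repeated sampling, so a different construction is needed.

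Theorem 1.3 is a computational analogue of the comparison of experiments of Blackwell [1953]. Its proof uses punctured programs [Sahai and Waters, 2014] and obfuscation of probabilistic circuits [Canetti et al., 2015]. Obfuscated pseudorandom functions [Canetti et al., 2016] and list recovery [Holmgren et al., 2021] have both been used to show that inputs satisfying a rare relation are hard to find.

### 1.1 PROBLEM DEFINITION

A *problem* is a sequence $(\Pi_n)$ of sets of pairs $(\mathcal D,f)$. Here $\mathcal D$ is a distribution on $\mathbb R^d$ with $d\le\mathrm{poly}(n)$, and $f:\mathbb R^d\to[0,1]$. The *label law* $\nu$ is the distribution of $f(\mathbf x)$, and $Z$ is its support, which is finite throughout. We write
$$\mathrm{err}_2(\mathcal D,f,h)=\mathbb E_{\mathbf x\sim\mathcal D}[(f(\mathbf x)-h(\mathbf x))^2].$$

**Bag Distribution.** A *scheme* $\mathsf A$ of size $a$ assigns to every $\mathbf z\in Z^a$ a distribution $\mathsf A(\cdot\mid\mathbf z)$ on a finite set of outputs. An *$\mathsf A$-bag* is $(\mathbf x_1,\dots,\mathbf x_a,o)$, where the $\mathbf x_j$ are iid from $\mathcal D$ and $o\sim\mathsf A(\cdot\mid f(\mathbf x_1),\dots,f(\mathbf x_a))$. Outputs of probability zero are discarded. Two schemes are central.

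- $\mathsf{MIR}_q$ has size $q$ and outputs a uniformly chosen label of the bag.
- $\mathsf{RN}_\rho$ has size one. It outputs the true label with probability $\rho\in(0,1]$, and otherwise a fresh draw from $\nu$. For two equally likely labels this is classification noise of rate $(1-\rho)/2$.

A problem is *efficiently learnable* from $\mathsf A$ if for every constant $c$ some $\mathrm{poly}(n)$-time algorithm does the following. For all large $n$ and all $(\mathcal D,f)\in\Pi_n$, given independent $\mathsf A$-bags, it finds with probability $1-n^{-c}$ an efficiently evaluable $h$ with $\mathrm{err}_2(\mathcal D,f,h)\le n^{-c}$.

**Comparing Schemes.** Fix $\nu$. We consider problems whose targets take values in $Z$ and whose label laws are within negligible ($n^{-\omega(1)}$) total variation distance of $\nu$. We say that $\mathsf A$ *replaces* $\mathsf B$ if every such problem which is efficiently learnable from $\mathsf B$ is efficiently learnable from $\mathsf A$.

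Our negative results take a strong form. A class *separates $\mathsf B$ from $\mathsf A$* if it forms such a problem over $\mathcal D=N(\mathbf 0,\mathbf I)$, consists of polynomial-size networks with threshold activations, and satisfies:

1. A polynomial-time algorithm recovers every target exactly from $\mathsf B$-bags, except with negligible probability.
2. Every polynomial-time algorithm using $\mathsf A$-bags has, on some target, expected error at least $\mathrm{Var}(\nu)-O(1/n)$.

Note that a constant hypothesis achieves error $\mathrm{Var}(\nu)$. When schemes are compared, all parameters depending on $n$ are computable in time $\mathrm{poly}(n)$, and $\rho$ is rational with polynomially bounded denominator.

### 1.2 OUR RESULTS

The first theorem is unconditional. The label law need not be known, and may vary with the target.

**Theorem 1.1.** *Consider a problem in which every label value has probability at least $\alpha\ge1/\mathrm{poly}(n)$. The following are equivalent.*

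*(i) It is efficiently learnable from $\mathsf{MIR}_q$ for every given $q$, in time $\mathrm{poly}(n,q)$.*

*(ii) It is efficiently learnable from $\mathsf{RN}_\rho$ for every given $\rho$, in time $\mathrm{poly}(n,1/\rho)$.*

*Both reductions leave the hypothesis unchanged, so they preserve proper learning.*

The separations use the following assumption, made precise in Section 2.2.

**Assumption O.** Subexponentially secure indistinguishability obfuscation and subexponentially secure one-way permutations exist.

**Theorem 1.2.** *Let $\nu$ be uniform on $K=K(n)\ge2$ values. Let $q\le\mathrm{poly}(n)$ and $q/K\ge n^{\Omega(1)}$.*

*(a) If $\rho^2q/K\to\infty$, then $\mathsf{RN}_\rho$ replaces $\mathsf{MIR}_q$. If $\rho^2q/K=O(1)$, then under Assumption O some class separates $\mathsf{MIR}_q$ from $\mathsf{RN}_\rho$.*

*(b) Let $K=2$. If $\rho\le1/q$, then $\mathsf{MIR}_q$ replaces $\mathsf{RN}_\rho$. If $\rho\ge1/q+1/\mathrm{poly}(n)$, then under Assumption O some class separates $\mathsf{RN}_\rho$ from $\mathsf{MIR}_q$. Under the same assumption, some class separates $\mathsf{MIR}_q$ from $\mathsf{MIR}_{q+1}$.*

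For general schemes, let $\mu^{\mathsf A}_o$ be the *posterior*: the law of $\mathbf z\sim\nu^a$ given that $\mathsf A$ outputs $o$. A *piece* of $\mathsf A$ is the marginal of a posterior on an ordered list of distinct coordinates. We obtain a distribution on $Z^b$ by partitioning $[b]$ into blocks and placing independent pieces on the blocks. Let $\mathcal P_b(\mathsf A)$ be the convex hull of all such distributions.

**Theorem 1.3.** *Let $\nu$, $\mathsf A$ and $\mathsf B$ be independent of $n$ and have rational probabilities. Let $b$ be the size of $\mathsf B$. If every posterior of $\mathsf B$ lies in $\mathcal P_b(\mathsf A)$, then $\mathsf A$ replaces $\mathsf B$. Otherwise, under Assumption O, some class separates $\mathsf B$ from $\mathsf A$.*

This criterion is the feasibility of a finite linear program. For MIR it gives the following.

**Corollary 1.4.** *Fix a rational $\nu$ with at least two values, constants $q,q'$, and a rational $\rho$. Under Assumption O:*

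- *$\mathsf{MIR}_q$ replaces $\mathsf{MIR}_{q'}$ if and only if $q\le q'$;*
- *$\mathsf{MIR}_q$ replaces $\mathsf{RN}_\rho$ if and only if $\rho\le1/q$;*
- *$\mathsf{RN}_\rho$ replaces $\mathsf{MIR}_q$ if and only if $\rho=1$.*

**Discussion of Our Results.** Theorem 1.1 transfers hardness results, as well as algorithms, from noise-tolerant learning to MIR. For example, by Lemma 3.1 an efficient learner for parities over the uniform distribution, from bags of any size between $\omega(\log n)$ and $\mathrm{poly}(n)$, would learn parities with noise rate $1/4$.

Since $\mathsf{MIR}_1$ is supervised learning, Corollary 1.4 shows that the guarantee of Gupta and Saket [2025] does not extend to all efficiently learnable classes. Under Assumption O this fails already for Gaussian features and bags of size two.

The separating classes are cryptographic constructions for a fixed feature distribution. They rule out general reductions, including those which inspect the learner's code. They do not imply hardness for a particular architecture used in practice. Theorem 1.1 does not cover continuously distributed labels.

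### 1.3 OUR TECHNIQUES

**Theorem 1.1.** From $q$ noisy examples we form an unbiased estimate of the histogram of their true labels. For large $q$ the estimate is nonnegative with overwhelming probability. We can then draw the bag-label from it.

**Theorem 1.3.** If the criterion holds, $\mathsf B$-bags can be assembled from parts of $\mathsf A$-bags. Otherwise a hyperplane gives a statistic of the labels which is large on some $\mathsf B$-bags and small on all such assemblies. We take a pseudorandom target, and embed in its labels an obfuscated *lock*. The lock reveals the target when it is given many tuples on which the statistic is large.

There are two difficulties. First, instances with known labels change the power of a scheme. In an MIR bag of size two, knowing one label can expose the other. We therefore encode the lock only in a small bias of the labels.

Second, obfuscation hides only the difference between equivalent programs, whereas the lock has exponentially many accepting inputs. We replace the target by a lookup into a secret table. The tables are designed so that any number of $\mathsf A$-bags can be produced without knowing the table, while any accepting input yields a short list containing it. The lock can then be rewritten to check a one-way image of the secret, and removed.

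**Theorem 1.2.** The separation theorem allows $\mathsf B$ to have polynomial size, provided the statistic has constant degree. Part (a) then becomes a moment problem for a nearly Gaussian variable. In part (b) it is $\mathsf A$ that is large. We show that large MIR bags can be simulated from a scheme of size four which reveals no more about any single label.

## 2 PRELIMINARIES

Distances between distributions are in total variation. Let $U_\rho$ be the noise operator on functions on $Z^q$. That is, $(U_\rho g)(\mathbf y)=\mathbb E[g(\mathbf z)]$, where independently each $z_j$ equals $y_j$ with probability $\rho$ and is otherwise drawn from $\nu$. This operator is self-adjoint in $L^2(\nu^q)$. On each coordinate its inverse is $(I-(1-\rho)\mathbb E_\nu)/\rho$.

### 2.1 ASSEMBLING BAGS

A scheme $\mathsf A$ is *bounded* if its size $a$ is constant, and all $\nu(z)$ and $\mathsf A(o\mid\mathbf z)$ are efficiently computable multiples of $1/Q$ for some integer $Q\le\mathrm{poly}(n)$. Every output then has probability at least $Q^{-a-1}$.

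**Lemma 2.1.** *Let $\mathsf A$ be bounded, and let $\mathsf B$ have size $b\le\mathrm{poly}(n)$ and an efficiently samplable output law. Suppose each posterior $\mu^{\mathsf B}_o$ is within distance $\varepsilon$ of a mixture in $\mathcal P_b(\mathsf A)$ whose components can be efficiently sampled given $o$. Then a $\mathsf B$-bag can be simulated from $\mathsf A$-bags in polynomial time, within distance $\varepsilon+n^{-\omega(1)}$.*

*Proof.* At negligible cost we may assume that the label law is exactly $\nu$. Draw an output $o$ of $\mathsf B$, and then a product of pieces from the mixture for $o$. For each piece, wait for a fresh $\mathsf A$-bag with the required output, and take the instances at the required coordinates. Polynomially many attempts suffice, except with negligible probability.

The labels of the chosen instances follow the mixture. Given these labels, the instances are independent draws from $\mathcal D$ conditioned on the respective labels. The same is true in a $\mathsf B$-bag. □

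### 2.2 CRYPTOGRAPHIC AND CODING TOOLS

An indistinguishability obfuscator $\mathsf{iO}$ [Barak et al., 2001] efficiently maps a circuit to a circuit computing the same function. The obfuscations of two equivalent circuits of equal size are indistinguishable. See Jain et al. [2021] for a construction.

*Subexponential security* means that polynomial-size adversaries have advantage at most $2^{-\lambda^c}$ at security parameter $\lambda$, for some constant $c>0$. We take $\lambda$ to be a large enough polynomial in $n$. Assumption O then provides the following (see Goldreich [2001], Sahai and Waters [2014]).

- An obfuscator with distinguishing advantage at most $2^{-4n}$.
- A puncturable pseudorandom function $\mathsf{PRF}$ with advantage at most $2^{-4n}$. A key punctured at $x$ evaluates the function everywhere else, and the value at $x$ remains pseudorandom given that key.
- An injective length-doubling pseudorandom generator $\mathsf{PRG}$ on seeds of even length.

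Each draw from a distribution with polynomially many outcomes uses $5n$ bits, so its rounding error is at most $2^{-4n}$. The next lemma is due to Canetti et al. [2015]. Its proof is recalled in Appendix A.

**Lemma 2.2.** *Let $C_0,C_1$ be randomized polynomial-size circuits on a domain of size at most $2^{2n}$. Suppose their output laws are within $2^{-3n}$ on every input. After polynomial padding, the circuits $\mathsf{iO}(x\mapsto C_i(x;\mathsf{PRF}_{\mathsf{sk}}(x)))$ for $i=0,1$ are indistinguishable for a random key $\mathsf{sk}$, even given $C_0$ and $C_1$.*

**Theorem 2.3** (Guruswami and Sudan [1999]). *Given $n_0$ distinct points of $\mathbb F^2$ and $t>\sqrt{Dn_0}$, one can list in time $\mathrm{poly}(n_0,|\mathbb F|)$ all polynomials of degree at most $D$ whose graph contains at least $t$ of the points. The points may share first coordinates.*

## 3 BAGS FROM NOISY LABELS

> **Algorithm 1:** Simulating an $\mathsf{MIR}_q$-bag
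>
> **Input:** $q$, $\rho$, and access to $\mathsf{RN}_\rho$ examples.
>
> 1. Draw examples $(\mathbf x_j,y_j)$ and $(\mathbf x'_j,y'_j)$ for $j\in[q]$.
> 2. For each observed label value $y$, set
> $$p_y=\frac1{\rho q}\sum_{j=1}^q\Big(\mathbf 1[y_j=y]-(1-\rho)\mathbf 1[y'_j=y]\Big).$$
> 3. If some $p_y$ is negative, fail. Otherwise output $(\mathbf x_1,\dots,\mathbf x_q,y)$ with probability $p_y$.

**Lemma 3.1.** *If every label value has probability at least $\alpha$, the output of Algorithm 1 is within distance $\frac2{\alpha\rho}\exp(-\alpha\rho^2q/6)$ of an $\mathsf{MIR}_q$-bag.*

*Proof.* The formula gives $p_y=0$ for unobserved values. We always have $\sum_yp_y=1$ and $\sum_y|p_y|\le2/\rho$. Each $y'_j$ has law $\nu$, so
$$\mathbb E[p_y\mid\mathbf x_1,\dots,\mathbf x_q]=\frac1q\sum_{j=1}^q\mathbf 1[f(\mathbf x_j)=y].\tag{1}$$
The right side is the conditional law of the MIR bag-label.

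The summands in Step 2 are independent. Each has mean $\rho\nu(y)$, has variance at most $2\nu(y)$, and lies within $2$ of its mean. Bernstein's inequality gives $\Pr[p_y<0]\le\exp(-\nu(y)\rho^2q/6)$. There are at most $1/\alpha$ label values, so the failure probability $\delta$ is at most $\alpha^{-1}\exp(-\alpha\rho^2q/6)$.

The algorithm departs from the signed weights in (1) only when it fails. Hence the distance is at most $\frac12(1+2/\rho)\delta\le2\delta/\rho$. □

*Proof.* (of Theorem 1.1) The first instance of an $\mathsf{MIR}_q$-bag, together with the bag-label, is an $\mathsf{RN}_{1/q}$ example. Thus (ii) implies (i).

Conversely, given $\rho$, set $q=\lceil6n/(\alpha\rho^3)\rceil$ and run the learner in (i) on outputs of Algorithm 1. It uses $\mathrm{poly}(n,1/\rho)$ bags, each with error at most $\frac2{\alpha\rho}e^{-n/\rho}$. The total error is negligible, uniformly in $\rho$. □

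## 4 FROM A STATISTIC TO A SEPARATING CLASS

A *local statistic* on $Z^b$ is an average of $\Delta\le\mathrm{poly}(n)$ functions, called its summands. Each summand takes rational values in $[-1,1]$ and depends on at most $k$ coordinates, where $k$ is a constant.

**Theorem 4.1.** *Let $\mathsf A$ be bounded and let $\mathsf B$ have size $b\le\mathrm{poly}(n)$. Suppose that for all large $n$ there are an output $o^*$ of $\mathsf B$, a local statistic $g$, and rationals $\theta$ and $\kappa\ge1/\mathrm{poly}(n)$, all efficiently computable, such that*
$$\Pr[o^*]\ge\kappa,\qquad\mathbb E_{\mu^{\mathsf B}_{o^*}}[g]\ge\theta+2\kappa,\qquad\max_{\mu\in\mathcal P_b(\mathsf A)}\mathbb E_\mu[g]\le\theta-2\kappa.\tag{2}$$
*Then under Assumption O some class separates $\mathsf B$ from $\mathsf A$.*

The rest of this section proves Theorem 4.1.

### 4.1 THE CONCEPT CLASS

**Hidden values.** Choose $\gamma\le\min\{1/n,\ \kappa^2/(4abQ^{a+1})\}$ such that $1/\gamma$ is a polynomially bounded integer. Let $\Omega=Z\times\{0,1\}$, with distribution $\nu'=\nu\times\mathrm{Bernoulli}(\gamma)$. The second coordinate is called the *flag*. For $\omega=(z,e)$ and a *message* $m\in Z$, define $\langle\omega,m\rangle$ to be $z$ if $e=0$, and $m$ if $e=1$. Extend $g$ to $\Omega^b$ by ignoring the flags.

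Define a bounded scheme $\mathsf A'$ for the label law $\nu'$ as follows. It draws iid messages $m_1,\dots,m_a\sim\nu$ and applies $\mathsf A$ to $(\langle\omega_j,m_j\rangle)_j$. It outputs the result together with the messages.

Given any output of $\mathsf A'$, the probability that some flag is set is at most $2a\gamma Q^{a+1}$. Given that no flag is set, the $z_j$ follow the corresponding posterior of $\mathsf A$. A product has at most $b$ pieces, so the expectation of $g$ moves by at most $4ab\gamma Q^{a+1}\le\kappa$. Therefore
$$\max_{\mu\in\mathcal P_b(\mathsf A')}\mathbb E_\mu[g]\le\theta-\kappa.\tag{3}$$
Similarly, apply $\mathsf B$ to $(\langle\omega_j,m_j\rangle)_{j\le b}$. Given the output $o^*$, some flag is set with probability at most $2b\gamma/\kappa\le\kappa/2$. Therefore
$$\mathbb E[g(\omega_1,\dots,\omega_b)\mid o^*]\ge\theta+\kappa.\tag{4}$$

**The lock.** Lemma 4.4 will fix a polynomial $N$ for which $\ell:=N/(2b^2)$ is an integer and $\ell\ge2n/\kappa^2$. Let $X_0=[N]\times\{0,1\}^n$. The first coordinate of a point of $X_0$ is its *position*.

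Let $F:X_0\to\Omega$ map $x$ to a draw from $\nu'$ made with coins $\mathsf{PRF}_{\mathsf{sk}_1}(x)$, and let $\hat F=\mathsf{iO}(F)$. The circuit $\mathsf{Test}[\hat F]$ takes $\ell$ tuples $(x_{i1},\dots,x_{ib})$ of points of $X_0$. It outputs the description of $\hat F$ if all $b\ell$ positions are distinct and
$$\frac1\ell\sum_{i=1}^\ell g\big(\hat F(x_{i1}),\dots,\hat F(x_{ib})\big)\ge\theta.\tag{5}$$
Otherwise it outputs $\bot$. The *lock* is $P=\mathsf{iO}(\mathsf{Test}[\hat F])$, with padding specified in Section 4.4. We view $P$ as a bit string $P_1\dots P_{|P|}$ of fixed polynomial length, and put $P_0=0$.

**The target.** Fix a map $\mathrm{lab}:\mathbb Z_Q\to Z$ which sends the uniform distribution to $\nu$. On $X=X_0\times\{0,\dots,|P|\}\times\mathbb Z_Q$ define
$$f(x,c,w)=\big\langle F(x),\ \mathrm{lab}(w+P_c)\big\rangle.$$
We call $c$ the *cell* and $w$ the *shift* of the instance.

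Say that $F$ is *balanced* if at every position, every $\omega$ is taken with frequency within $2^{-n/4}$ of $\nu'(\omega)$. The mean square deviation of one such frequency is the expectation of a bounded test making two queries to $F$. By pseudorandomness it is $O(2^{-n})$. Markov's inequality and a union bound show that $F$ is balanced except with negligible probability.

Our class consists of all $f$ obtained from a balanced $F$ and any obfuscation coins. Under the uniform distribution on $X$, their label laws are negligibly close to $\nu$.

To pass to $N(\mathbf 0,\mathbf I)$, read the signs of $d=\lceil\log_2|X|\rceil+n$ coordinates as an integer, and reduce it modulo $|X|$. The result is within $2^{-n}$ of uniform on $X$. A Gaussian preimage of a given point can be efficiently sampled. So both learning and hardness transfer from $X$. The target is a polynomial-size circuit of the signs, and hence a polynomial-size threshold network. From now on we work on $X$.

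### 4.2 LEARNING AND HARDNESS

**Lemma 4.2.** *Every target in the class can be recovered from $\mathsf B$-bags in polynomial time, except with negligible probability.*

*Proof.* Since $F$ is balanced, at negligible cost we may treat the position, hidden value, cell and shift of an instance as independent, with the hidden value distributed as $\nu'$.

We first read $P$. The law $\nu$ is a mixture of one-coordinate pieces, so $\nu^b\in\mathcal P_b(\mathsf A)$. By (2), some summand of $g$ has means at least $4\kappa$ apart under $\mu^{\mathsf B}_{o^*}$ and $\nu^b$. Let $J$ be its set of coordinates, and let $\psi(\mathbf z_J)=\Pr[o^*\mid\mathbf z_J]$. The posterior has density $\psi/\mathbb E\psi$ on $J$, and $\mathbb E\psi\ge\kappa$. Hence $\|\psi-\mathbb E\psi\|_\infty\ge4\kappa^2$.

Given the cells and shifts on $J$, the probability of $o^*$ is $U_\gamma\psi$ evaluated at the corresponding messages. On these coordinates $U_\gamma^{-1}$ has sup-norm at most $(2/\gamma)^k$. So two values of $U_\gamma\psi$ differ by at least $4\kappa^2(\gamma/2)^k$. Any two points of $\mathbb Z_Q^J$ are joined by at most $kQ$ unit steps. Thus there are $\mathbf w\in\mathbb Z_Q^J$ and $j\in J$ such that, with all cells on $J$ equal to $0$, increasing $w_j$ by one changes the probability of $o^*$ by at least $4\kappa^2(\gamma/2)^k/(kQ)$.

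Moving instance $j$ from cell $0$ to cell $c$ has exactly this effect if $P_c=1$. If $P_c=0$, the move has no effect for any $(J,\mathbf w,j)$. There are polynomially many such conditional probabilities, and each conditioning event has inverse-polynomial probability. By estimating all of them we recover $P$.

Next, collect bags with output $o^*$. Keep a bag if its positions are distinct and unused, until $\ell$ bags are kept. Each is kept with probability at least $1-b^2\ell/N=1/2$. This selection depends only on positions. By (4) and Hoeffding's inequality, the kept bags satisfy (5) with probability at least $1-e^{-n}$. The lock then returns $\hat F$, which together with $P$ determines $f$. □

Hardness rests on the next lemma, whose proof is deferred to Section 4.4.

**Lemma 4.3.** *Generate $F$ and $P$ at random. Let $\mathcal B$ consist of polynomially many $\mathsf A'$-bags for $F$ over the uniform distribution on $X_0$, and let $x^*$ be uniform on $X_0$. Then $(P,\mathcal B,x^*,F(x^*))$ is computationally indistinguishable from a tuple whose last entry has law $\nu'$ and is independent of the other entries.*

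*Proof.* (of Theorem 4.1) Lemma 4.2 gives the first requirement of a separation.

For the second, note that an $\mathsf A'$-bag for $F$ can be turned into an $\mathsf A$-bag for $f$ using $P$. Attach to instance $j$ a uniform pair $(c,w)$ subject to $\mathrm{lab}(w+P_c)=m_j$, and erase the messages.

Run any efficient learner on these bags, and clip its hypothesis $h$ to $[0,1]$. Write $F(x^*)=(z^*,e^*)$, and draw a fresh uniform $(c,w)$. If $z^*$ were an independent draw from $\nu$, the mean of $(h(x^*,c,w)-z^*)^2$ would be at least $\mathrm{Var}(\nu)$. By Lemma 4.3, it is at least $\mathrm{Var}(\nu)-n^{-\omega(1)}$.

Finally, $f(x^*,c,w)=z^*$ unless $e^*=1$, which has probability $O(1/n)$. Conditioning on $F$ being balanced has negligible effect, and averaging gives a hard target in the class. □

### 4.3 SECRET TABLES AND LIST DECODING

This subsection uses no cryptographic assumption.

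Choose a list of $M\le\mathrm{poly}(n)$ *rows* $(\boldsymbol\omega^r,o^r)$ whose empirical distribution is exactly the joint law of the hidden values and the output of $\mathsf A'$. By repeating the list, ensure that each output occupies at least $2b^2/\kappa$ rows. Let $\Gamma$ be the group of permutations of $[M]$ which preserve the output of every row.

A *unit* is a tuple $\tau\in[N]^a$. A *type* is a triple $(\tau,r,j)$ with $r\in[M]$ and $j\in[a]$, and its position is $\tau_j$. Each position has $W=aN^{a-1}M$ types. A family $\pi=(\pi_\tau)$ of permutations in $\Gamma$ defines a *table*
$$T_\pi(\tau,r,j)=\omega_j^{\pi_\tau(r)}.$$
Every table has the following two properties.

- **(T1)** For every $\tau$ and uniform $r$, the tuple $(T_\pi(\tau,r,1),\dots,T_\pi(\tau,r,a),o^r)$ has the joint law of the hidden values and the output of $\mathsf A'$.
- **(T2)** A uniform type at any given position has value distributed as $\nu'$.

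A *query* consists of $\ell$ tuples of $b$ types, with all positions distinct. A table *accepts* a query if the average of $g$ over the resulting tuples of values is at least $\theta$.

We index a family of tables by polynomials. Split $[N]$ into $R$ *groups* of $L$ positions each. Identify the groups with distinct elements of a field $\mathbb F$ whose size is a power of $4$ and is at most $4R$. A *code* assigns a permutation $\mathsf c(\tau,\boldsymbol\xi)\in\Gamma$ to every unit $\tau$ and every $\boldsymbol\xi\in\mathbb F^a$. For a function $s$ from groups to $\mathbb F$, let $T_s$ be the table with
$$\pi_\tau=\mathsf c\big(\tau,\ s(\mathrm{group}(\tau_1)),\dots,s(\mathrm{group}(\tau_a))\big).$$
Each entry of $T_s$ thus depends on at most $a$ values of $s$.

**Lemma 4.4.** *There are polynomially bounded $R,L$ and, for large $n$, a code with the following property. Given the code and any query, one can list in polynomial time all polynomials $s$ of degree less than $n+a$ for which $T_s$ accepts the query.*

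*Proof.* Set
$$\eta=\frac\kappa{32b^2},\qquad\beta=\frac{\eta^2}{8ak^2\Delta},\qquad\Lambda=\Big\lceil\frac n\beta\Big\rceil,\qquad R=\Big\lceil\frac{(n+a)\Lambda}{\eta^3}\Big\rceil.$$
Let $L$ be the least multiple of $2b^2$ which is at least $2\Lambda R^{ak}/\eta$, and let $N=RL$. These are polynomial because $a$ and $k$ are constants. Also $\ell\ge R\ge2n/\kappa^2$, as required in Section 4.1.

*Step 1: acceptance is a large deviation.* Fix a query. Applying the $\Delta$ summands of $g$ to its $\ell$ tuples gives $\Delta\ell$ *terms*. Let $\Phi(\pi)$ be their sum. Expectations refer to independent uniform $\pi_\tau\in\Gamma$.

Partition the types of one tuple according to $(\tau,r)$. Types in the same block have different $j$, because their positions differ. If the blocks chose their rows $\pi_\tau(r)$ independently among the rows with output $o^r$, the values would follow a product of pieces of $\mathsf A'$. The true law is obtained by conditioning on the absence of a collision within each unit. A collision has probability at most $\binom b2\kappa/(2b^2)\le\kappa/4$.

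By (3), we get $\mathbb E\Phi\le(\theta-\kappa/2)\Delta\ell$. Hence every accepting table satisfies
$$\Phi(\pi)-\mathbb E\Phi\ge\kappa\Delta\ell/2=8\eta\Delta N.\tag{6}$$

*Step 2: increments and clusters.* A term involves at most $k$ units. Reveal their permutations one at a time. This writes the term minus its mean as a sum of at most $k$ differences of conditional expectations, which we call *increments*. An increment lies in $[-2,2]$. It has mean zero over the permutation just revealed, for any values of the other permutations. Call the unit just revealed its *leading unit*. Increments are efficiently computable, since a term depends on the images of at most $k$ rows.

Assign each increment to a position in its term whose type belongs to the leading unit. Each position receives at most $\Delta$ increments, so each group receives at most $\Delta L$. A unit occurs at no more than $a$ positions of the query, so it affects at most $ak\Delta$ increments.

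For a group $t$ and a set $G$ of groups, the *cluster* $(t,G)$ consists of those increments assigned to $t$ for which the units of the term meet exactly the groups in $G$. A nonempty cluster has $t\in G$ and $|G|\le ak$. So each $t$ has at most $R^{ak}$ nonempty clusters. The sum of a cluster under $T_s$ depends only on $s|_G$.

Let $C$ be the cluster $(t,G)$. Call $\xi\in\mathbb F$ a *suspect* of $C$ if $|C|\ge\Lambda$ and some $\sigma\in\mathbb F^G$ with $\sigma(t)=\xi$ makes the sum of $C$ at least $\eta|C|$.

*Step 3: for some code, no cluster of any query has $\Lambda$ suspects.* Choose the entries of the code independently and uniformly from $\Gamma$. Fix a cluster $C$ with $|C|\ge\Lambda$, and assignments $\sigma_1,\dots,\sigma_\Lambda\in\mathbb F^G$ with distinct values at $t$. Condition on the code entries of all units which do not meet group $t$.

The remaining entries used by different $\sigma_i$ are disjoint, so the $\Lambda$ sums are independent. Each sum has conditional mean zero, since every leading unit in $C$ meets group $t$.

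Suppose unit $\tau$ affects $n_\tau$ increments of $C$. Changing its permutation changes the sum by at most $4n_\tau$. Moreover, $\sum_\tau n_\tau^2\le ak\Delta\cdot k|C|$. By McDiarmid's inequality, each sum reaches $\eta|C|$ with probability at most $e^{-\beta|C|}$. So all of them do so with probability at most $e^{-n|C|}$.

An increment is specified by a summand of $g$, at most $k$ types, and a leading unit. There are therefore $n^{O(v)}$ clusters of size $v$ over all queries. There are $n^{O(\Lambda)}$ choices of the assignments. The total failure probability is at most $\sum_{v\ge\Lambda}n^{O(v)}e^{-nv}$, which is less than $1$ for large $n$. Fix a code for which no failure occurs.

*Step 4: decoding.* Find all suspects by enumerating $\mathbb F^G$ for each cluster. Let $S_t$ be the set of $\xi$ such that the clusters of group $t$ having $\xi$ as a suspect have total size at least $\eta\Delta L$. By Step 3, $|S_t|\le\Lambda/\eta$.

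Suppose $s(t)\notin S_t$. We bound the contribution of group $t$ to $\Phi-\mathbb E\Phi$ under $T_s$.

- Clusters of size below $\Lambda$ contribute at most $2\Lambda R^{ak}\le\eta\Delta L$.
- Clusters having $s(t)$ as a suspect contribute at most $2\eta\Delta L$.
- All other clusters contribute at most $\eta\Delta L$.

Such a group therefore contributes at most $4\eta\Delta L$, while any group contributes at most $2\Delta L$. If $T_s$ accepts, then (6) forces $s(t)\in S_t$ for at least $2\eta R$ groups.

There are at most $R\Lambda/\eta$ points $(t,\xi)$ with $\xi\in S_t$, and $(2\eta R)^2>(n+a)R\Lambda/\eta$. Theorem 2.3 gives a list containing every accepting $s$. We then check each candidate directly. □

### 4.4 PROOF OF LEMMA 4.3

Fix the code of Lemma 4.4. Game 0 is the real distribution of $(P,\mathcal B,x^*,F(x^*))$. We change it in six steps.

**Game 1: sampling bags through types.** Draw a uniform polynomial $s$ of degree less than $n+a$, and a new key $\mathsf{sk}_2$. Let $H(x)$ be a uniform type $u$ at the position of $x$ subject to $T_s(u)=F(x)$, drawn with coins $\mathsf{PRF}_{\mathsf{sk}_2}(x)$. Such types exist by (T2), and $T_s\circ H=F$ everywhere.

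Generate each bag as follows. Draw uniform $\tau$ and $r$, and use the output $o^r$. For instance $j$, try uniform points at position $\tau_j$ until $H(x)=(\tau,r,j)$. Abort after $nW$ attempts.

The key $\mathsf{sk}_2$ is used only in this sampling. To compare with Game 0, we may therefore replace its $\mathsf{PRF}$ by a random function. Except with negligible probability, $F$ is balanced and no attempted point repeats. Each attempt then succeeds with probability at least $1/(2W)$. A successful point is uniform given its position and its value $T_s(\tau,r,j)$. By (T1), the positions, values and output have the correct joint law. So the bags are negligibly close to real bags.

**Game 2: exposing the table.** Let $\hat H=\mathsf{iO}(H)$. Redefine $\hat F=\mathsf{iO}(T_s\circ\hat H;\mathsf{coins})$, using a canonical circuit for the composition. Use $\hat H$ to sample the bags, and compute the last entry of the tuple as $T_s(\hat H(x^*))$. No function has changed, so obfuscation security applies.

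**Game 3: making the types independent of $s$.** Let $\hat H$ instead obfuscate the circuit which uses its pseudorandom coins to draw a uniform type at the position of $x$. By (T2), the old and new circuits have the same output law when run with fresh coins, up to rounding. The pair $(\mathsf{PRF}_{\mathsf{sk}_1},\mathsf{PRF}_{\mathsf{sk}_2})$ is a puncturable pseudorandom function. Everything else in the game is computed from $\hat H$ and $s$. Hence Lemma 2.2 applies.

Now $\hat H$, $\mathcal B$ and $x^*$ are independent of $s$. The last entry depends on $s$ only through $s|_{G^*}$, where $G^*$ is a set of groups determined by $\hat H(x^*)$. Enlarge $G^*$ to have exactly $a$ elements. Let $s^+$ be the top $n$ coefficients of $s$, viewed as a bit string. By interpolation, $s\mapsto(s^+,s|_{G^*})$ is a bijection, so its two components are independent and uniform.

**Game 4: rewriting the lock.** Put $y=\mathsf{PRG}(s^+)$. Let $P$ obfuscate the following circuit. It contains the code, $\hat H$, $\mathsf{coins}$, $G^*$, $s|_{G^*}$ and $y$.

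1. Output $\bot$ if the input positions are not distinct. Otherwise apply $\hat H$ to obtain a query, and run the decoder of Lemma 4.4.
2. Look for a listed $s'$ with $s'|_{G^*}=s|_{G^*}$ and $\mathsf{PRG}(s'^+)=y$. If there is none, output $\bot$.
3. Output $\mathsf{iO}(T_{s'}\circ\hat H;\mathsf{coins})$.

Since $\mathsf{PRG}$ is injective, only $s'=s$ can pass Step 2. It is listed exactly when (5) holds, and Step 3 then reproduces $\hat F$. This circuit therefore agrees with $\mathsf{Test}[\hat F]$ on every input, and obfuscation security applies.

**Game 5: removing the secret.** The game now depends on $s^+$ only through $y$. By the security of $\mathsf{PRG}$, we may replace $y$ by a uniform string.

**Game 6: removing the lock.** Except with negligible probability, $y$ is outside the range of $\mathsf{PRG}$. The circuit then always outputs $\bot$, and we may set $P=\mathsf{iO}(\bot)$.

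Game 6 has the same distribution as Game 3 with $P=\mathsf{iO}(\bot)$. Keeping this $P$, undo the changes of Games 3, 2 and 1 by the same arguments. We reach Game 0 with $P=\mathsf{iO}(\bot)$, where $F$ is used only as an oracle. Replace its $\mathsf{PRF}$ by a random function. Except with negligible probability $x^*$ occurs in no bag, and then $F(x^*)$ is an independent draw from $\nu'$.

It remains to specify the padding. First pad the circuits underlying $\hat H$ to a common size, then those underlying $\hat F$, and then those underlying $P$. Each size is polynomial in the previous ones, and none depends on the adversary or on the number of bags. □

## 5 PROOF OF THEOREM 1.2

### 5.1 THE SQUARE-ROOT THRESHOLD

Fix a label $y$. For $\mathbf z\sim\nu^q$, let $S$ count the coordinates equal to $y$, and let $V=(S-q/K)/\sqrt{\mathrm{Var}\,S}$. Since $q/K\to\infty$, every fixed moment of $V$ converges to the corresponding moment of a standard Gaussian.

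Put $\zeta=\rho\sqrt{q/(K-1)}$. Relative to $\nu^q$, the posterior $\mu_y$ of $\mathsf{MIR}_q$ has density
$$\frac{KS}q=1+V\sqrt{\frac{K-1}q}=U_\rho\Big(1+\frac V\zeta\Big).\tag{7}$$
The posteriors of $\mathsf{RN}_\rho$ are $\rho\delta_{y'}+(1-\rho)\nu$ for $y'\in Z$. Thus $\mathcal P_q(\mathsf{RN}_\rho)$ consists exactly of the laws with density $U_\rho w$, where $w$ is a probability density.

The elementary symmetric polynomials $e_i$ in the variables $\mathbf 1[z_j=y]-1/K$ form an orthogonal basis of the functions of $S$. Here $e_i$ has degree $i$ in $S$, and $U_\rho e_i=\rho^ie_i$.

**Simulation when $\zeta\to\infty$.** By adding noise, we may lower $\rho$ to $\min\{\rho,1/\lceil(q/K)^{1/4}\rceil\}$. We still have $\zeta\to\infty$, and now $\rho\le n^{-\Omega(1)}$.

Fix a constant $k$. By convergence of moments and compactness, for large $n$ all polynomials $p$ of degree at most $k$ satisfy $\|p(V)\|_4\le O_k(1)\|p(V)\|_2$. Hölder's inequality then gives $\|p(V)\|_2\le C_k\|p(V)\|_1$ for a constant $C_k$. In particular,
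$$|\mathbb E[Vp(V)]|\le C_k\|p(V)\|_1.$$
By the Hahn–Banach theorem, there is a function $\phi$ of $S$ with $|\phi|\le C_k$ and $\mathbb E[\phi\,p(V)]=\mathbb E[Vp(V)]$ for all these $p$.

For large $n$, the function $w=1+\phi/\zeta$ is therefore a density with values in $[0,2]$, and $w-(1+V/\zeta)$ is orthogonal to $e_0,\dots,e_k$. These conditions form a rational linear program in $q+1$ unknowns, so such a $w$ can be found efficiently. By (7),
$$\|U_\rho w-KS/q\|_2\le\rho^{k+1}\|w-1-V/\zeta\|_2\le2\rho^{k+1}.$$
Given a polynomial-time learner, we choose $k$ large enough for its number of bags and apply Lemma 2.1. Hence $\mathsf{RN}_\rho$ replaces $\mathsf{MIR}_q$.

**Separation when $\zeta\le C$.** Take an odd integer $c\ge2C$, write $c^2=2i+1$, and let $p(x)=x^i(c-x)$. Let $G$ be a standard Gaussian and $m_{2i}=\mathbb E[G^{2i}]\ge1$. Then
$$\mathbb E[p(G)^2]=2c^2m_{2i},\qquad\mathbb E[G\,p(G)^2]=-2c^3m_{2i}.$$
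To keep the coefficients rational, put $V'=(S-q/K)/\lceil\sqrt{\mathrm{Var}\,S}\rceil$. Define
$$g=-U_\rho^{-1}\big(p(V')^2\big).$$
Under a density $U_\rho w$, the mean of $g$ is $-\mathbb E[w\,p(V')^2]\le0$. On the other hand, (7) gives for large $n$
$$\mathbb E_{\mu_y}[g]=-\mathbb E\big[p(V')^2(1+V/\zeta)\big]\ge2c^2m_{2i}(c/C-1)-o(1)\ge1.$$

The function $g$ is a sum of polynomially many monomials of constant degree in the indicators $\mathbf 1[z_j=y]$. Its coefficients are polynomially bounded, since $\rho\ge1/\mathrm{poly}(n)$. After division by a polynomial it is a local statistic with an inverse-polynomial gap. The output $y$ has probability $1/K$, and $\mathsf{RN}_\rho$ is bounded. Theorem 4.1 completes the proof of part (a).

### 5.2 OPTIMALITY OF THE SIGNAL $1/q$

If $\rho\le1/q$, take one instance from each bag and add noise to its bag-label. This shows that $\mathsf{MIR}_q$ replaces $\mathsf{RN}_\rho$.

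For the converse, rename the two labels $\pm1$. Define a scheme $\mathsf A_q$ of size four. Its $96$ outputs are the triples $(\mathbf y,i,\epsilon)\in\{\pm1\}^4\times\{2,3,4\}\times\{\pm1\}$, and
$$96\,\mathsf A_q(\mathbf y,i,\epsilon\mid\mathbf z)=\prod_{j=1}^4\Big(1+\frac{y_jz_j}q\Big)+\frac\epsilon2\prod_{j=1}^iy_jz_j.\tag{8}$$
For $q\ge8$ the right side is nonnegative, and its average over outputs is $1$. So $\mathsf A_q$ is a bounded scheme. All outputs are equally likely, and the right side of (8) is also the posterior density.

**Lemma 5.1.** *For every constant $k$ and all large $q$, an $\mathsf{MIR}_q$-bag can be efficiently simulated from $\mathsf A_q$-bags within distance $O_k(q^{-(k+1)/2})+n^{-\omega(1)}$.*

We defer the proof to the next subsection.

*Proof.* (of Theorem 1.2(b)) Since $i\ge2$ in (8), every one-coordinate piece of $\mathsf A_q$ has mean $\pm1/q$. The posterior of $\mathsf{RN}_\rho$ given the output $+1$ has mean $\rho$. If $\rho\ge1/q+1/\mathrm{poly}(n)$, then Theorem 4.1 with $g(z)=z$ gives a class separating $\mathsf{RN}_\rho$ from $\mathsf A_q$.

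Consider any polynomial-time learner using $\mathsf{MIR}_q$-bags. Since $q\ge n^{\Omega(1)}$, Lemma 5.1 with a large enough $k$ simulates its entire sample from $\mathsf A_q$-bags within distance $1/n$. The same class therefore separates $\mathsf{RN}_\rho$ from $\mathsf{MIR}_q$.

For the last assertion, apply this with bag size $q+1$ and $\rho=1/q$. The resulting class is exactly learnable from $\mathsf{RN}_{1/q}$, and hence from $\mathsf{MIR}_q$. □

### 5.3 PROOF OF LEMMA 5.1

We may assume $k\ge2$. By symmetry it suffices to treat the bag-label $+1$. To an exchangeable law on $\{\pm1\}^q$ associate the polynomial
$$\mathcal G(t)=\mathbb E\prod_{j=1}^q(1+tz_j)=\sum_ja_jt^j.$$
The density of the law is $\sum_ja_je_j(\mathbf z)/\binom qj$, and $\|e_j\|_2^2=\binom qj$. The MIR posterior has $\mathcal G(t)=1+t$.

A *pattern* is a finite list of pairs $(i_l,c_l)$ with $i_l\in\{2,3,4\}$ and rational $|c_l|\le1/2$. For each pair, give a block of $i_l$ coordinates the density $\prod_j(1+z_j/q)+c_l\prod_jz_j$. By (8), this is a mixture of two pieces. Give each remaining coordinate the density $1+z_j/q$, and permute all coordinates uniformly. The resulting law lies in $\mathcal P_q(\mathsf A_q)$, and its polynomial is
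$$(1+t/q)^{q-\sum_li_l}\prod_l\Big((1+t/q)^{i_l}+c_lt^{i_l}\Big).\tag{9}$$
The first two coefficients of (9) are exactly $1$. As $q\to\infty$, it converges coefficientwise to $e^t\prod_l(1+c_lt^{i_l})$.

*Claim.* Modulo $t^{k+1}$, the convex hull of the products $\prod_l(1+c_lt^{i_l})$ is the entire affine space $\mathcal V=\{1+a_2t^2+\dots+a_kt^k\}$.

Suppose not. Then some nonzero functional $\sum_{j=2}^k\lambda_ja_j$ is bounded above on these products. It is also bounded above on their limits, which include $\exp(\beta_2t^2+\beta_3t^3+\beta_4t^4)$ for all real $\beta_2,\beta_3,\beta_4$.

Let $m$ be the largest index with $\lambda_m\ne0$. Replace each $\beta_i$ by $u^i\beta_i$ and let $u\to\infty$. This shows that the coefficient of $t^m$ in the exponential cannot take both signs. But it does take both signs:

- If $m$ is odd, the coefficient is positive for $\beta_2,\beta_3>0$ and $\beta_4=0$. It changes sign with $\beta_3$.
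- If $m=2j$, take $\beta_3=0$ and $\beta_4=-1/2$. The coefficient is $\mathrm{He}_j(\beta_2)/j!$, where $\mathrm{He}_j$ is the Hermite polynomial. This polynomial has $j\ge1$ simple real roots, so it changes sign.

The claim follows.

The truncation of $(1+t)e^{-t}$ belongs to $\mathcal V$. By the claim, it is interior to the convex hull of finitely many products. Multiplication by $e^t$ maps $\mathcal V$ bijectively and affinely onto the space of truncations beginning with $1+t$. The truncations of (9) lie in that space, and converge to the images of the products.

Consequently, for large $q$, some mixture of these finitely many patterns has $\mathcal G(t)\equiv1+t\pmod{t^{k+1}}$. Its weights are found by a rational linear program with a constant number of unknowns.

It remains to bound the higher coefficients. In absolute value, those of (9) are dominated by those of $e^t\prod_l(1+t^{i_l}/2)$. So the mixture has $\sum_j|a_j|=O_k(1)$ and $\sum_{j>q/2}|a_j|=q^{-\omega(1)}$. Its squared $L^2$ distance from the MIR posterior is
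$$\sum_{j>k}\frac{a_j^2}{\binom qj}\le\frac{O_k(1)}{\binom q{k+1}}+q^{-\omega(1)}=O_k(q^{-k-1}).$$
Lemma 2.1 completes the proof. □

## 6 PROOF OF THEOREM 1.3

The set $\mathcal P_b(\mathsf A)$ is a rational polytope. If it contains every posterior of $\mathsf B$, then Lemma 2.1 applies with $\varepsilon=0$, and $\mathsf A$ replaces $\mathsf B$.

Otherwise a rational hyperplane strictly separates some $\mu^{\mathsf B}_{o^*}$ from the polytope. After scaling, this is a function $g:Z^b\to[-1,1]$ satisfying (2) with constant $\theta$ and $\kappa>0$. It is a local statistic with $\Delta=1$ and $k=b$. Theorem 4.1 gives the separating class. □

*Proof.* (of Corollary 1.4) If $q\le q'$, pad a bag with $q'-q$ unlabeled instances and shuffle it. If $\rho\le1/q$, use the reduction of Section 5.2. If $\rho=1$, form bags from correctly labeled examples.

For the converses, fix a label $y$. Under every law in $\mathcal P_b(\mathsf{MIR}_q)$, the first coordinate equals $y$ with probability at most $\nu(y)+(1-\nu(y))/q$. The posterior given $y$ exceeds this bound for $\mathsf{MIR}_{q'}$ when $q'<q$, and for $\mathsf{RN}_\rho$ when $\rho>1/q$.

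Finally, if $\rho<1$, then every law in $\mathcal P_q(\mathsf{RN}_\rho)$ has full support. The MIR posterior given $y$ vanishes on tuples which omit $y$. Theorem 1.3 applies in each case. □

## 7 CONCLUSIONS

When no label value is too rare, efficient learning from random MIR bags of all sizes is equivalent to efficient learning under random label noise. At a given bag size the two models differ, under Assumption O. For two equally likely labels and polynomially large bags, the conversion thresholds are $1/q$ in one direction and of order $1/\sqrt q$ in the other. Under the same assumption, for bags of constant size and a fixed label law, every general reduction between aggregation rules can be replaced by one which simply reassembles bags.

Several cases remain open: continuously distributed labels, separations at bag sizes between constant and polynomial, and separating classes which are learnable under every feature distribution. It would also be of interest to obtain the hierarchy without obfuscation.

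## A PROOF OF LEMMA 2.2

Order the inputs. Let hybrid $i$ obfuscate the circuit which uses $C_1$ on the first $i$ inputs and $C_0$ on the rest, always with coins $\mathsf{PRF}_{\mathsf{sk}}(x)$. Pad all circuits to a common size. Two consecutive hybrids differ at a single input $x$.

Puncture the key at $x$, and store the output at $x$ in the circuit. The function is unchanged, so obfuscation security applies. By punctured security, the coins used for the stored output can be replaced by fresh coins. Now replace the stored sample from $C_0(x)$ by a sample from $C_1(x)$, at a cost of $2^{-3n}$. Then reverse the first two changes.

Consecutive hybrids are thus distinguished with advantage $O(2^{-3n})$. There are at most $2^{2n}$ steps, so the total advantage is $O(2^{-n})$. □
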